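\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tcon}{T_{\textup{con}}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\Gr}{\mathsf{G}}
\newcommand{\mem}{\mathsf{m}}
\newcommand{\buf}{\mathsf{b}}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\tmp}{\mathsf{s}}
\newcommand{\op}[1]{\textup{\texttt{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Continuous-time quantized consensus on periodic directed networks is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

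\begin{document}
\maketitle

\begin{abstract}
We consider agents that run the continuous-time consensus protocol on uniformly quantized states, while an unweighted directed graph switches periodically. Without quantization, consensus depends only on the connectivity of the union of the graphs. With quantization, we prove that no algorithm decides whether all Krasovskii solutions reach a common quantization cell, even for 16 agents and a strongly connected union. The same is true for any fixed number of adjacent cells, and each of these problems is equivalent to the halting problem. On the networks that do reach consensus, the convergence time has no computable bound. We also construct a single network of 14 agents on which consensus from a given initial state is undecidable, although the solutions concerned are unique until they reach consensus.
\end{abstract}

\section{Introduction}

Convergence theorems for consensus systems usually reduce a question about trajectories to a question about graphs. For the linear protocol on a periodically switching network the reduction is exact: the agents agree from every initial state if and only if the union of the graphs has a globally reachable node~\cite{Moreau}. In discrete time, linear consensus remains decidable under arbitrary switching among finitely many stochastic matrices~\cite{BO}. Connectivity conditions also ensure the convergence of several discrete-time quantized algorithms on time-varying graphs~\cite{NOOT,BEO}.

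In continuous time, quantized communication leads to the discontinuous system $\dot x=-L(t)q(x)$. Its generalized solutions are studied on fixed balanced graphs in~\cite{CDF}, and on more general fixed directed graphs in~\cite{WYSJ}. Time-varying directed graphs are considered by Frasca~\cite{Frasca}, who introduces the setting used here. Theorem~1 of that paper states that all Krasovskii solutions enter a common quantization cell in finite time, provided the graph of persistent interactions has a globally reachable node. The paper also gives an exponential bound on the convergence time for fixed topologies, and raises the question of which assumptions are necessary.

When the topology really switches, that connectivity condition is not sufficient: Example~\ref{ex:three} below is a counterexample with three agents. We therefore ask whether any checkable criterion can take its place. Given the complete switching schedule of a periodic network, can one determine how closely the agents will agree?

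Questions of this kind have negative answers for more expressive systems. Piecewise affine maps and saturated linear systems simulate Turing machines~\cite{Moore,KCG,SS}. Their global convergence is undecidable~\cite{BBKPT,BBKT}, by reduction from Hooper's immortality problem~\cite{Hooper}. The closest result on averaging is Chazelle's simulation of Turing machines by influence systems~\cite{Chazelle}, where the designer chooses how the graph depends on the state. In our problem the graph does not depend on the state, all weights are $0$ or $1$, and the only nonlinearity is rounding.

\subsection*{Statement of contributions}
We consider a uniform quantizer and periodic sequences of unweighted directed graphs with rational switching times. We prove the following.
\begin{enumerate}
\item For each fixed $k\ge1$, it is undecidable whether every Krasovskii solution eventually lies within $k$ adjacent cells. This holds for 16 agents and a strongly connected union graph (Theorem~\ref{th:main}). The case $k=1$ is quantized consensus, which therefore has no decidable necessary and sufficient condition.
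\item When the property holds, a finite computation can certify it. Hence the problem is equivalent to the halting problem (Proposition~\ref{prop:re}).
\item No computable function of the network bounds the convergence time on the networks that reach consensus (Corollary~\ref{cor:time}).
\item On one fixed network of 14 agents, consensus from a given initial state is undecidable, for a family of initial states whose solutions are unique until consensus (Theorem~\ref{th:fixed}).
\end{enumerate}
The planar encoding of machines comes from~\cite{Moore,KCG}, and the use of Hooper's theorem from~\cite{BBKPT,BBKT}. We remove negative coefficients by adding a redundant coordinate, in the spirit of~\cite{Chazelle}. Two ingredients are specific to quantized consensus. The first is an exact arithmetic based on the times at which agents reach a discontinuity. The second is a relay of three agents, which forces \emph{every} solution that keeps disagreeing to carry out a prescribed computation correctly, whatever its initial state.

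\section{Mathematical tools: Machines and saturated expressions}

We use deterministic Turing machines with one two-way infinite tape and at least one instruction. A configuration consists of a state and an arbitrary tape, possibly with infinitely many nonblank symbols. It is \emph{halting} if no instruction applies. A machine is \emph{mortal} if it halts from every configuration, and \emph{immortal} otherwise. Hooper~\cite{Hooper} proved that mortality is undecidable, by reducing the halting problem to it.

Let $r_+=\max\{r,0\}$ and $\sigma(r)=\min\{r_+,1\}$. An \emph{expression of depth $0$} is one of three variables $\lambda_1,\lambda_2,\lambda_3\in[0,1]$. An \emph{expression of depth $d\ge1$} has the form
\begin{equation}\label{eq:expr}
\sigma\Big(c+\sum_i c_iE_i\Big),
\end{equation}
where the sum is finite, $c$ is rational, the $c_i$ are \emph{positive} dyadic rationals, and the $E_i$ have depth $d-1$. Since $\sigma(E)=E$, the depth of an expression can always be increased. We put $J=[0,\frac12]$, and for $p=(u,v)$ we write $\hat p=(u,v,1-u-v)$. The next lemma adapts the standard encoding of machines to these expressions.

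\begin{lemma}[Encoding]\label{lem:code}
From a Turing machine one can compute a finite family of disjoint closed rational rectangles in $J^2$, divided into two subfamilies with unions $D$ and $D'$, a map $f:D\to J^2$ which is rational affine on each rectangle, and expressions $\chi,\chi',F_1,F_2,F_3$ of depth $3$, with the following properties.
\begin{enumerate}
\item Each configuration has a code, which lies in $D'$ if the configuration is halting and in $D$ otherwise. In the latter case $f$ maps it to the code of the next configuration. Configurations with finitely many nonblank symbols have computable rational codes.
\item The machine is immortal if and only if some orbit of $f$ stays in $D$ forever.
\item For $\hat p\in[0,1]^3$, we have $\chi(\hat p)=1$ if and only if $p\in D$. If $p\in D$, then $\chi'(\hat p)=0$ and $(F_1,F_2,F_3)(\hat p)=\widehat{f(p)}$. If $p\in D'$, then $\chi(\hat p)=0$ and $\chi'(\hat p)=1$.
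\end{enumerate}
\end{lemma}
\begin{proof}
Number the tape symbols and the states together as $0,\dots,P-1$, the blank being $0$, and take a power of two $B\ge2P$. The maps $\phi_c(\xi)=(\xi+c)/B$ send $J$ onto disjoint closed subintervals of $J$. For a word $w=w_1\cdots w_l$, let $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_l}$.

For each state $s$ and tape symbols $c,d$, take the rectangle $\phi_{sc}(J)\times\phi_d(J)$. Assign it to $D'$ if there is no instruction for $(s,d)$. Otherwise assign it to $D$ and, if the instruction writes $d'$ and enters the state $s'$, set
\[
f\big(\phi_{sc}(\xi),\phi_d(\eta)\big)=
\begin{cases}
\big(\phi_{s'd'c}(\xi),\,\eta\big)&\text{for a move to the right,}\\
\big(\phi_{s'}(\xi),\,\phi_{cd'}(\eta)\big)&\text{for a move to the left.}
\end{cases}
\]
The slopes of $f$ are dyadic. Represent an infinite word $w$ by the point $\lim_l\phi_{w_1\cdots w_l}(0)$. The code of a configuration in state $s$ is $(\phi_s(\xi),\eta)$, where $\xi$ represents the tape to the left of the head, read leftwards, and $\eta$ represents the rest. This gives (i) and one implication of (ii).

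For the converse, associate an infinite word $\omega(\xi)$ with every $\xi\in J$. Put $\omega(\phi_c(\xi))=c\,\omega(\xi)$ for tape symbols $c$, and let $\omega(\xi)$ be the blank word if $\xi$ lies in none of the corresponding intervals $\phi_c(J)$. Decode $(\phi_s(\xi),\eta)$ as the configuration with state $s$ and half-tapes $\omega(\xi),\omega(\eta)$. Under this decoding, each application of $f$ is one step of the machine. This proves (ii).

To prove (iii), note that on the plane $\lambda=\hat p$ we have
\[
c+\alpha u+\beta v=c-K+(K+\alpha)\lambda_1+(K+\beta)\lambda_2+K\lambda_3 .
\]
Taking a large integer $K$, we can write $\sigma(g)$ as an expression of depth $1$ whenever $g$ is a rational affine function with dyadic slopes. Choose a positive integer $C$ such that the rectangles remain disjoint when each side is moved outwards by $1/C$. For $R=[u_0,u_1]\times[v_0,v_1]$, let $S_R$ be the sum of $\sigma(1+Cg)$ over the four functions $g=u-u_0,\ u_1-u,\ v-v_0,\ v_1-v$. Then $S_R\le4$, with equality exactly on $R$, and $S_R\le3$ outside the enlarged rectangle. Let $f_{R,1},f_{R,2},f_{R,3}$ be the affine functions which give $\widehat{f(p)}$ on $R$. The expressions
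\[
\chi=\sigma\Big(\sum_{R\subseteq D}\sigma(S_R-3)\Big),\qquad
F_i=\sigma\Big(\sum_{R\subseteq D}\sigma\big(\sigma(f_{R,i})+S_R-4\big)\Big)
\]
and the analogue $\chi'$ of $\chi$ for $D'$ have the required properties, because the term of $R$ vanishes outside the enlargement of $R$.
\end{proof}

\section{Problem statement and main result}

Let $I$ be a set of $N$ agents. A \emph{periodic network} is a finite list of \emph{phases}, repeated forever. Each phase consists of a directed graph on $I$ and a rational duration. After subdividing the phases, one may assume that they all have the same duration. We put $a_{ij}(t)=1$ if the arc $(i,j)$ is present at time $t$, and then say that $i$ \emph{listens to} $j$. Otherwise $a_{ij}(t)=0$. An agent which listens to nobody is \emph{idle}. We denote by $L(t)$ the Laplacian at time $t$ and by $\G_\infty$ the union of the graphs, which is the unbounded interactions graph of~\cite{Frasca}. The dynamics is
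\begin{equation}\label{eq:x}
\dot x_i=\sum_{j\in I}a_{ij}(t)\big(q(x_j)-q(x_i)\big),\qquad
q(\xi)=\Big\lfloor\frac{\xi}{\Delta}+\frac12\Big\rfloor\Delta .
\end{equation}
Its Krasovskii solutions are the absolutely continuous solutions on $[0,\infty)$ of $\dot x\in-L(t)\K q(x)$, where $\K q$ fills in the jumps of $q$ in each coordinate. At least one starts from every initial state~\cite{Frasca}.

We use the coordinates $y_i=x_i/\Delta+\frac12$, in which the discontinuities lie at the integers. Then $y$ is a solution if and only if there is a measurable $z$ such that, for almost every $t$,
\begin{equation}\label{eq:y}
\dot y=-L(t)z,\quad z_i\in Q(y_i),\qquad
Q(\xi)=\begin{cases}\{\lfloor\xi\rfloor\}&\text{if }\xi\notin\integer,\\ [\xi-1,\xi]&\text{if }\xi\in\integer.\end{cases}
\end{equation}
We say that agent $i$ \emph{broadcasts} $z_i$ and that its listeners \emph{hear} this value. Statements about broadcasts and velocities are meant almost everywhere. System~\eqref{eq:y} is invariant under common integer translations of $y$ and $z$, and under the reflection $(y_i,z_i)\mapsto(-y_i,-1-z_i)$. Three elementary facts will be used throughout.
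\begin{itemize}
\item[(F1)] An idle agent does not move. If its state is an integer, it may broadcast any value in $Q(y_i)$.
\item[(F2)] An agent which hears $d\ge1$ signals with sum $\zeta(t)$ obeys $\dot y_i\in\zeta-d\,Q(y_i)$. Since $Q$ is monotone, its trajectory and its broadcast $(\zeta-\dot y_i)/d$ are determined by $\zeta$ and its initial state. If all the signals equal an integer $c$, the agent moves towards $[c,c+1]$ with velocity $d(c-\lfloor y_i\rfloor)$. Once in that interval, it stays still and broadcasts $c$.
\item[(F3)] The minimum $m(t)=\min_iy_i(t)$ is nondecreasing and the maximum $M(t)=\max_iy_i(t)$ is nonincreasing (cf.~\cite[Lemma~3]{CDF}). Indeed, at almost every time $\dot m=\dot y_i$ for all agents attaining the minimum, and the one among them with the least broadcast has $\dot y_i\ge0$.
\end{itemize}

A \emph{cell} is an interval $[c,c+1]$ with $c\in\integer$. The number of adjacent cells needed to cover the states is
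\[
W(t)=\max\{1,\lceil M(t)\rceil-\lfloor m(t)\rfloor\}.
\]
By (F3), $W$ is nonincreasing, and so eventually constant. A solution reaches \emph{quantized consensus} if $W(t)=1$ for some $t$, and $\Tcon$ denotes the first such time. This is the notion of convergence in~\cite[Corollary~2]{Frasca}. The \emph{residual width} of a network is
\[
W_\infty=\sup\ \lim_{t\to\infty}W(t),
\]
where the supremum is over all initial states and all Krasovskii solutions.

\begin{example}[Connectivity is not sufficient]\label{ex:three}
Let three agents use the undirected edges $\{1,2\}$ and $\{2,3\}$ alternately. The constant state $y=(\frac12,1,\frac32)$ solves~\eqref{eq:y}, with $z=(0,0,1)$ in the first phase and $z=(0,1,1)$ in the second. Hence $W_\infty\ge2$, although $\G_\infty$ is strongly connected.

This contradicts \cite[Theorem~1]{Frasca} and the extension proposed in the last section of that paper. The proof given there infers from a path in $\G_\infty$ that all the arcs of a suitable path are present simultaneously. This objection does not concern fixed topologies.\qed
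\end{example}

What connectivity does determine is whether $W_\infty$ is finite. This is a standard robustness property of linear consensus, see~\cite{SJ}. We include the argument because we shall need an effective bound.

\begin{proposition}[Finite residual width]\label{prop:finite}
A periodic network has $W_\infty<\infty$ if and only if $\G_\infty$ has a globally reachable node. In that case an upper bound on $W_\infty$ can be computed.
\end{proposition}
\begin{proof}
If there is no such node, $\G_\infty$ has two strongly connected components without outgoing arcs, and these can rest at arbitrarily distant values. Otherwise, let $T$ be the period. The transition matrix of $\dot y=-L(t)y$ over $N$ periods is stochastic and has a positive column. Compute a rational lower bound $\kappa>0$ on the entries of this column. System~\eqref{eq:y} differs from the linear one by the term $L(t)(y-z)$, whose entries have modulus at most $N$. So, over $N$ periods, a spread $M-m=s$ becomes at most $(1-\kappa)s+2N^2T$. Therefore $W_\infty\le2+2N^2T/\kappa$.
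\end{proof}

Our main result is that the value of $W_\infty$ cannot be computed.

\begin{theorem}[Undecidability of quantized consensus]\label{th:main}
Fix an integer $k\ge1$. From a Turing machine one can compute a periodic network with 16 agents and strongly connected $\G_\infty$, such that $W_\infty\le k$ if the machine is mortal and $W_\infty=k+1$ if it is immortal. Hence it is undecidable whether $W_\infty\le k$ for such networks. In particular, it is undecidable whether all their Krasovskii solutions reach quantized consensus.
\end{theorem}

The proof takes the rest of this section. We first compute with two reference signals, then show how to force those signals, and finally combine the two constructions.

\subsection{Arithmetic by arrival times}\label{sec:arith}

Fix a rational $\eps\in(0,1]$ and an integer $\gamma\ge1$. In this subsection we assume that an agent $\Hi$ broadcasts $1$ and an agent $\Gr$ broadcasts $-\gamma$. Twelve other agents serve as \emph{registers}:
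\[
\mem_1,\mem_2,\mem_3,\qquad \buf_1,\buf_2,\buf_3,\qquad \ev_0,\ev_1,\ev_2,\ev_3,\qquad \tmp_1,\tmp_2 .
\]
The first three form the \emph{memory}. A register $j$ \emph{holds the value} $r_j\in[0,1]$ if
\[
y_j=1-\eps(1-r_j).
\]
We use three instructions, with a rational parameter $c\in[0,1]$. Each is a list of phases of total duration at most $2\eps$, during which the registers that are not mentioned are idle. Their effects follow from (F2).
\begin{itemize}
\item $\op{set}(j,c)$. Register $j$ listens to $\Hi$ for a time $\eps$, and then to $\Gr$ for a time $\eps(1-c)/\gamma$. The effect is $r_j\leftarrow c$.

\item $\op{move}(j,A,c)$, where $A$ is a set of other registers. Register $j$ listens to $\Hi$ for a time $\eps$. During the first $\eps(1-c)$ units of this time, the registers in $A$ listen to $j$. Now $j$ broadcasts $0$ until it arrives at $1$, at time $\eps(1-r_j)$, and broadcasts $1$ afterwards. Its listeners stay still before this arrival and then rise at unit speed, stopping at $1$. The effect is
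\[
r_i\leftarrow\sigma\big(r_i+(r_j-c)_+\big)\quad(i\in A),\qquad r_j\leftarrow1 .
\]

\item $\op{half}(j)$, used when $\tmp_2$ holds $1$. For a time $\eps/2$, register $\tmp_2$ listens to $\Hi$, register $j$ listens to both $\Hi$ and $\tmp_2$, and $\tmp_1$ listens to $j$. Here $\tmp_2$ broadcasts $1$, so $j$ rises at speed $2$. The effect is $r_{\tmp_1}\leftarrow\sigma(r_{\tmp_1}+r_j/2)$ and $r_j\leftarrow1$.
\end{itemize}
A \emph{program} is a finite list of instructions. All the graphs involved are acyclic, so by (F2) the trajectories of the registers during a program are unique.

Write $\op{back}(j)$ for $\op{set}(j,0),\ \op{move}(\tmp_1,\{j\},0)$. For distinct registers $i,j\notin\{\tmp_1,\tmp_2\}$, the following programs, each preceded by $\op{set}(\tmp_1,0)$, have the stated effects. They change no other register except $\tmp_1$ and $\tmp_2$.
\begin{center}
\begin{tabular}{ll}
$r_i\leftarrow r_j$ (copy) & $\op{set}(i,0),\ \op{move}(j,\{i,\tmp_1\},0),\ \op{back}(j)$\\[2pt]
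$r_j\leftarrow(r_j-c)_+$ & $\op{move}(j,\{\tmp_1\},c),\ \op{back}(j)$\\[2pt]
$r_j\leftarrow r_j/2$ & $\op{set}(\tmp_2,1),\ \op{half}(j),\ \op{back}(j)$\\[2pt]
$r_j\leftarrow\sigma(2r_j)$ & $\op{set}(\tmp_2,0),\ \op{move}(j,\{\tmp_1,\tmp_2\},0),\ \op{back}(j),\ \op{move}(\tmp_2,\{j\},0)$
\end{tabular}
\end{center}

\begin{lemma}[Evaluation]\label{lem:eval}
For every expression $E$ of depth $d\le3$ one can compute a program with the following property. If all registers hold values and the memory holds $\lambda$, then the program leaves $E(\lambda)$ in $\ev_d$ and changes no register except $\ev_0,\dots,\ev_d,\tmp_1,\tmp_2$. The list of instructions does not depend on $\eps$ or $\gamma$.
\end{lemma}
\begin{proof}
For $d=0$, copy a memory register into $\ev_0$. For $d\ge1$, write $E$ as in~\eqref{eq:expr} and choose $l\ge1$ with $2^l\ge|c|+\sum_ic_i$. Set $\ev_d$ to $2^{-l}c_+$. For each $i$, write $2^{-l}c_i=N_i2^{-l_i}$ with integers $N_i,l_i\ge1$, and repeat the following $N_i$ times: evaluate $E_i$ in $\ev_{d-1}$, halve the result $l_i$ times, and execute $\op{move}(\ev_{d-1},\{\ev_d\},0)$.

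By the choice of $l$, no partial sum exceeds $1$. So $\ev_d$ now holds $2^{-l}(c_++\sum_ic_iE_i)$. Subtract $2^{-l}(-c)_+$ and double $l$ times. The result is $E(\lambda)$.
\end{proof}

Given a machine, we call $\op{update}$ the program which evaluates $F_i$ and copies the result into $\buf_i$ for $i=1,2,3$, and then copies each $\buf_i$ into $\mem_i$. For $p\in D$ it changes the memory from $\hat p$ to $\widehat{f(p)}$. Its graphs contain the paths $\ev_3\to\ev_2\to\ev_1\to\ev_0\to\mem_i\to\buf_i$ and the arcs from $\ev_3$ to $\tmp_1,\tmp_2,\Hi,\Gr$. Thus, in their union,
\begin{equation}\label{eq:reach}
\text{$\ev_3$ reaches $\Hi$, $\Gr$ and every register, and every register reaches $\Hi$.}
\end{equation}

\subsection{A relay of three agents}

In Theorem~\ref{th:main} we control neither the initial state nor the broadcasts allowed by (F1), so we cannot assume that reference signals are available. We obtain them by making agents cross the whole range of the states in the least possible time.

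Let $n=k+1\ge2$, $\theta=1/(2n)$, and $h_l=1+\frac12+\dots+\frac1l$. Divide time into \emph{rounds} $1,2,\dots$ of duration $h_n$. Three \emph{relay agents} are numbered modulo $3$. In round $\rho$, agent $\rho$ is the \emph{source}, agent $\rho+1$ is the \emph{keeper}, and agent $\rho+2$ is the \emph{runner}. Each relay agent is thus in turn runner, keeper and source. We impose two rules on the network.
\begin{itemize}
\item[(R1)] The source and the keeper are idle. At each time the runner listens to exactly one agent.
\item[(R2)] Every round begins with an \emph{opening}, in which all agents of the network other than the source and the keeper listen to the source alone. The opening lasts $\theta$ in odd rounds and $\theta/n$ in even rounds.
\end{itemize}

\begin{lemma}[Relay]\label{lem:relay}
Assume \textup{(R1)} and \textup{(R2)}, and consider a solution with $W(t)\ge n$ for all $t$. Then there are integers $a$ and $b=a+n$ such that, from some round on, $m\equiv a$, $M\equiv b$, and the rounds are alternately \emph{rising} and \emph{falling}. The runner hears $b$ throughout a rising round, and $a-1$ throughout a falling round.
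\end{lemma}
\begin{proof}
By (F3), after discarding finitely many rounds we may assume that $a=\lfloor m\rfloor$ and $b=\lceil M\rceil$ are constant, and that each of $m$ and $M$ varies by less than $\theta/(2n)$. Since $b-a\ge n\ge2$,
\[
a\le m<a+1\le b-1<M\le b .
\]

\emph{Step 1: at the end of each opening, the keeper attains $m$ or $M$.}
Let $y_s$ and $z_s$ be the state and the broadcast of the source. Integrating over the opening, put
\[
P^+=\int(b-1-z_s)\,dt,\qquad P^-=\int(z_s-a)\,dt .
\]
Suppose that $y_s\le b-1$, so that $z_s\le b-1$. A listener above $b-1$ has velocity at most $z_s-(b-1)\le0$. If it ends the opening above $b-1$, it has therefore been there throughout and has descended by at least $P^+$. If $P^+\ge\theta/(2n)$, it cannot attain $M$ at the end. The source and the other listeners end at or below $b-1$, so the keeper attains $M$. By reflection, the keeper attains $m$ if $y_s\ge a+1$ and $P^-\ge\theta/(2n)$.

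If $y_s<b-1$, then $z_s\le b-2$ and $P^+\ge\theta/n$, so the keeper attains $M$. Likewise, if $y_s>a+1$ the keeper attains $m$. In the remaining case $y_s=a+1=b-1$ and $P^++P^-\ge\theta/n$, so one of the two conclusions holds again.

\emph{Step 2: the sources alternate between $m$ and $M$.}
By (F3), an agent which attains $m$ or $M$ continues to do so while it is idle. The keeper is the next source, so from the next round on every source attains $m$ or $M$ throughout its round. If it attains $m$, then $y_s<b-1$, and by Step~1 the next source attains $M$. The other case is symmetric.

\emph{Step 3: the extremes are integers.}
Take a later round whose source attains $M$. Its runner was the previous source, so it starts at $m<b-1$. The runner is idle in the next two rounds and is the source in the second of them, so it ends the present round above $b-1$. On a set of times of positive measure it thus has positive velocity while above $b-1$, and so hears a value larger than $b-1$. Only an agent at $b$ can broadcast such a value. Hence $M=b$ at arbitrarily late times, and $M\equiv b$ by monotonicity. By reflection, $m\equiv a$. The runner of the round under consideration therefore travels from $a$ to $b$.

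\emph{Step 4: the runner has no time to spare.}
Let $\Psi$ be continuous on $[a,b]$, with slope $1/l$ on $(b-l,b-l+1)$ for $l=1,\dots,b-a$. Let $y_r$ be the state of the runner and $\zeta\le b$ the signal it hears. When $y_r$ is in the $l$-th interval,
\[
\frac{d}{dt}\Psi(y_r)=1-\frac{b-\zeta}{l}\le1 .
\]
The derivative vanishes at almost every time when $y_r$ is an integer. Integration over the round gives $h_{b-a}\le h_n$. Since $b-a\ge n$, equality holds. Thus $b-a=n$ and $\zeta=b$ almost everywhere. Reflection gives the statement for the other rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{The network.}
The agents are the three relay agents, the twelve registers, and $\Gr$. We add one instruction:
\begin{itemize}
\item $\op{check}(j)$. For a time $\eps$ the runner listens to register $j$, and all other agents are idle.
\end{itemize}
Given a machine, apply Lemmas~\ref{lem:code} and~\ref{lem:eval} to form the following program. All expressions in it are regarded as having depth $3$.
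\begin{itemize}
\item[(P1)] For $i=1,2,3$, copy $\mem_i$ into $\ev_0$, inserting $\op{check}(\mem_i)$ just before $\op{back}(\mem_i)$.
\item[(P2)] Evaluate $\sigma(\lambda_1+\lambda_2+\lambda_3)$ and execute $\op{check}(\ev_3)$.
\item[(P3)] Evaluate $\chi$ and execute $\op{check}(\ev_3)$.
\item[(P4)] Execute $\op{update}$.
\item[(P5)] Evaluate $\sigma(\lambda_1+\lambda_2+\lambda_3-1)$ on the updated memory.
\end{itemize}
If the program has $\Lambda$ instructions, take $\eps=1/(2\Lambda)$ and $\gamma=n-1$. Then $\eps\le\frac12$, and the program lasts at most $1\le h_n-\theta$.

One period consists of six rounds, each with the opening prescribed by (R2). After the opening, the runner listens to the source and all other agents are idle, with the following exceptions.
\begin{itemize}
\item In round 1, the nine registers outside the memory listen to the source throughout.
\item In round 2, $\Gr$ listens to the source throughout.
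\item In round 3, the program is executed immediately after the opening, with the source in the role of $\Hi$.
\item In round 4, $\ev_3$ listens to the source until a time $\eps/n$ before the end. For the remaining time, the runner listens to $\ev_3$ instead of the source.
\end{itemize}
Rounds 5 and 6 complete the rotation of the roles. This defines a periodic network which satisfies (R1) and (R2). In $\G_\infty$ the relay agents form a cycle, every other agent has an arc to them, and one of them has an arc to $\ev_3$. By~\eqref{eq:reach}, $\G_\infty$ is strongly connected. Lemma~\ref{lem:relay} gives $W_\infty\le n$.

\paragraph{Regular periods.}
Call a period of a solution \emph{regular} if all states lie in $[1-n,1]$ and the runner hears $1$ throughout the odd rounds and $-n$ throughout the even rounds. Whenever any agent listens to the source, the runner does too. Hence in a regular period all listeners of the source hear these same values. By (F2), such a listener crosses $[1-n,1]$ in time $h_n$, in either direction. This has the following consequences.
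\begin{itemize}
\item[(a)] Let a register hold a value at the start of an even round, and let it be idle between the opening of that round and the next opening. The first opening lowers it by $\theta\le\frac14$, without taking it out of $(0,1]$. The second raises it by $\theta$. So its value is restored. The same holds across two consecutive regular periods.

\item[(b)] The nine registers outside the memory end round 1 at the state $1$. By (a), they hold the value $1$ when the program starts. Agent $\Gr$ ends round 2 at $1-n$, and the next opening raises it by $n\theta=\frac12$. It therefore broadcasts $1-n=-\gamma$ during the program. Thus the reference signals of Section~\ref{sec:arith} are present.

\item[(c)] An idle register can broadcast $1$ if and only if its state is $1$. In (P1), $\mem_i$ is idle until it listens to $\Hi$ for a time $\eps$, just before its check. Crossing $[1-\eps,1]$ takes exactly this time. So $\mem_i$ is at $1$ during the check if and only if it lay in $[1-\eps,1]$, that is, held a value, when the program started.

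\item[(d)] If $\ev_3$ holds $r$ at the start of round 4, it needs the time $h_n-\eps(1-r)/n$ to descend to $1-n$. It can therefore broadcast $-n$ during the last phase of that round if and only if $r=0$.
\end{itemize}

\paragraph{If $W_\infty=n$, the machine is immortal.}
Take a solution with $W(t)\ge n$ for all $t$, and apply Lemma~\ref{lem:relay}. After a reflection, if needed, the odd rounds are the rising ones. After a translation, $b=1$. Then all sufficiently late periods are regular.

By (b) and (c), in each such period all registers hold values when the program starts, and the program acts as described in Section~\ref{sec:arith}. Let $\lambda$ be the content of the memory at that time. The checks in (P2) and (P3) give $\sum_i\lambda_i\ge1$ and $\chi(\lambda)=1$. By (P5) and (d), the updated memory $\lambda'=(F_1,F_2,F_3)(\lambda)$ satisfies $\sum_i\lambda_i'\le1$. By (a), the next program starts from $\lambda'$.

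From the second of these periods on, we thus have $\sum_i\lambda_i=1$, so that $\lambda=\hat p$ for some $p$. By Lemma~\ref{lem:code}(iii), $p\in D$ and $\lambda'=\widehat{f(p)}$. Hence an orbit of $f$ stays in $D$ forever, and the machine is immortal.

\paragraph{If the machine is immortal, $W_\infty=n$.}
Let $1\le l\le\infty$, and suppose that $f^j(p)\in D$ for $0\le j<l$. Start the keeper and the runner of round 1 at $1-n$, each $\mem_i$ at $1-\eps(1-\hat p_i)-\theta$, and all other agents at $1$. Let the source broadcast $1$ in odd rounds and $-n$ in even rounds. Let each register do the same while the runner listens to it. Since every graph of the network is acyclic, these choices determine the trajectories by (F2).

We verify, in order of time, that (F1) allows these choices during the first $l$ periods. Each runner crosses $[1-n,1]$ in exactly one round. So the source is at $1$ in odd rounds and at $1-n$ in even rounds, and the keeper is at the opposite end. The first opening makes the memory hold $\hat p$. By induction and (a), the program of period $j+1$ starts with $\widehat{f^j(p)}$ in the memory. This vector has sum $1$, and $\chi$ equals $1$ on it, so every checked register is at the state $1$. The updated memory also has sum $1$, so (P5) leaves $0$ in $\ev_3$, as (d) requires.

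We have shown that
\begin{equation}\label{eq:survive}
\begin{gathered}
\text{if $f^j(p)\in D$ for $0\le j<l$, then some solution}\\
\text{has $m=1-n$ and $M=1$ throughout the first $l$ periods.}
\end{gathered}
\end{equation}
For an immortal machine we can take $l=\infty$, which gives $W_\infty=n$.\qed

\section{Certificates, convergence time and unique solutions}

In this section we determine the exact degree of unsolvability of the problem, and deduce a consequence for $\Tcon$. We then turn to solutions with a prescribed initial state.

\subsection{Certifying consensus}

\begin{proposition}[Equivalence with halting]\label{prop:re}
There is an algorithm which, given a periodic network and $k\ge1$, terminates if and only if $W_\infty\le k$. Hence, for each $k$, the problem in Theorem~\ref{th:main} is equivalent to the halting problem.
\end{proposition}
\begin{proof}
We use the convergence theorem for differential inclusions~\cite[Chapter~1, Section~4]{AC}, which applies because $Q$ is upper semicontinuous with compact convex values. In our setting it reads as follows. Let $(y^l,z^l)$ be uniformly bounded pairs, defined on intervals which exhaust $[0,\infty)$, with $\dot y^l=-L(t)z^l$ and $z^l_i\in Q([y_i^l-\eta_l,y_i^l+\eta_l])$, where $\eta_l\to0$. Then a subsequence converges to a pair satisfying~\eqref{eq:y}, locally uniformly in $y$ and locally weakly in $z$.

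Call a solution \emph{$w$-spanning} if $m\equiv0$ and $M\equiv w$. We claim that $W_\infty>k$ if and only if there is a $w$-spanning solution for some integer $w>k$. One implication is clear. For the other, take a solution for which eventually $\lfloor m\rfloor=a$ and $\lceil M\rceil=b$, with $b-a>k$. Pass to a limit of its shifts by multiples of the period. The limit solution has all its states in $[a,b]$.

If $m\equiv a$ eventually, the limit has minimum $a$. Otherwise, eventually all states exceed $a$, and so all broadcasts are at least $a$. Agents below $a+1$ then have nonnegative velocity, and no new agent joins them. Hence some agent $i$ stays in $(a,a+1)$ forever, converges, and broadcasts $a$. In the limit solution, $y_i$ is constant and $z_i=a$. Since $a\in Q(a)$, we may replace $y_i$ by the constant $a$ and still have a solution. The maximum is treated in the same way, using a different agent because $a+1\le b-1$. A translation proves the claim.

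Now fix $w$, let $\tau$ be a common duration of the phases, and put $C=N(w+1)$. For $l\ge1$ let $\eta=\tau/l$, and consider the following system in vectors $Y^j,Z^j$, with $0\le j\le l^2$:
\begin{equation}\label{eq:finite}
\begin{gathered}
Y^{j+1}=Y^j-\eta L(j\eta)Z^j\quad(j<l^2),\qquad \min_iY^j_i=0,\qquad\max_iY^j_i=w,\\
Z^j_i\in Q\big([Y^j_i-C\eta,\,Y^j_i+C\eta]\big).
\end{gathered}
\end{equation}
Here $L$ is taken right-continuous. This system is a finite disjunction of rational linear programs, so its feasibility is decidable. A $w$-spanning solution has speeds at most $C$, and it yields a solution of~\eqref{eq:finite} for every $l$ by sampling $y$ and averaging $z$ over each step. Conversely, if~\eqref{eq:finite} is feasible for every $l$, then interpolation and the convergence theorem yield a $w$-spanning solution.

The algorithm runs forever if $\G_\infty$ has no globally reachable node. Otherwise it computes the bound of Proposition~\ref{prop:finite} and, for each integer $w>k$ up to this bound, searches for an $l$ for which~\eqref{eq:finite} is infeasible. It terminates exactly when $W_\infty\le k$. The reduction from the halting problem is given by Hooper's theorem and Theorem~\ref{th:main}.
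\end{proof}

\subsection{Convergence time}

For fixed topologies, \cite[Proposition~4]{Frasca} bounds $\Tcon$ by an explicit function of the number of agents, the weights and the initial spread. There is no analogous estimate for periodic networks, even one that depends on the entire schedule.

\begin{corollary}[No computable estimate of $\Tcon$]\label{cor:time}
There is no algorithm which assigns an integer $T$ to every periodic network with 16 agents so that, whenever $W_\infty=1$, all solutions with $\max_{i,j}|x_i(0)-x_j(0)|\le2\Delta$ satisfy $\Tcon\le T$.
\end{corollary}
\begin{proof}
Suppose there is one. Given a machine, build the network of Theorem~\ref{th:main} for $k=1$, compute $T$, and choose $l\ge1$ such that $l$ periods last longer than $T$. If the machine is immortal, there is a point $p$ with $f^j(p)\in D$ for all $j<l$. If it is mortal, then $W_\infty=1$, and by~\eqref{eq:survive} there is no such point. The existence of $p$ can be decided by one linear program for each sequence of $l$ rectangles. Mortality would thus be decidable.
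\end{proof}

\subsection{One network and unique solutions}

The solutions constructed in~\eqref{eq:survive} use the freedom in (F1), since an idle agent on a discontinuity broadcasts an endpoint of $Q$. When the initial state is prescribed, undecidability arises without any such choice.

\begin{theorem}[A universal network]\label{th:fixed}
There are a periodic network with 14 agents and strongly connected $\G_\infty$, and a computable sequence of rational initial states for~\eqref{eq:y}, with the following properties. From each of these states the Krasovskii solution is unique as long as it has not reached quantized consensus. No algorithm decides, given an index in the sequence, whether the corresponding solution reaches quantized consensus.
\end{theorem}
\begin{proof}
Fix a universal machine, for which halting is undecidable on configurations with finitely many nonblank symbols. The agents are the twelve registers, $\Hi$ and $\Gr$, and we take $\eps=\gamma=1$. One period has three parts.
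\begin{enumerate}
\item Evaluate $\chi$ and copy the result into $\buf_1$. Then evaluate $\chi'$ in $\ev_3$.
\item For one unit of time, use only the two undirected edges $\{\Hi,\buf_1\}$ and $\{\Gr,\ev_3\}$.
\item Execute $\op{update}$.
\end{enumerate}
Agents $\Hi$ and $\Gr$ are idle outside part (ii). The arcs $\Hi\to\buf_1\to\ev_3$ and $\Gr\to\ev_3$, together with~\eqref{eq:reach}, make $\G_\infty$ strongly connected.

Given a configuration with finitely many nonblank symbols and code $p$, start with $y_\Hi=\frac32$, $y_\Gr=-\frac12$, the memory holding $\hat p$, and all other registers holding $0$. While $\Hi$ and $\Gr$ keep these states, they broadcast $1$ and $-1$, and the trajectories in parts (i) and (iii) are unique. They are unique in part (ii) as well. Indeed, let $(w_1,w_2)$ and $(\zeta_1,\zeta_2)$ be the differences of states and of broadcasts between two solutions on one undirected edge, with the same initial state. Then $w_1+w_2=0$ and, by the monotonicity of $Q$,
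\[
\frac12\frac{d}{dt}w_1^2=w_1(\zeta_2-\zeta_1)=-w_2\zeta_2-w_1\zeta_1\le0 .
\]

Suppose that the memory encodes a nonhalting configuration. Then part (ii) starts with $y_{\buf_1}=1$ and $y_{\ev_3}=0$. Since $1\in Q(1)$ and $-1\in Q(0)$, the solution in this part is constant, and part (iii) performs one step of the machine. If the machine never halts, $\Hi$ and $\Gr$ never move, and $W\equiv3$.

Suppose instead that the memory encodes a halting configuration. Then part (ii) starts with $y_{\buf_1}=0$ and $y_{\ev_3}=1$. On each edge, both agents move towards each other at unit speed. After a time $\frac12$ we have $y_\Hi=1$, $y_\Gr=0$ and $y_{\buf_1}=y_{\ev_3}=\frac12$. All states now lie in $[0,1]$. So the solution reaches quantized consensus if and only if the machine halts.
\end{proof}

\section{Summary and future work}

On a periodic directed network with uniform quantization, the connectivity of $\G_\infty$ determines whether the residual width is finite. No algorithm determines its value, or even whether it equals one. The reason is that an agent passes on a real number exactly, through the time at which its quantized state changes, and a switching schedule can organize these transfers into an arbitrary computation.

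We leave three questions open.
\begin{enumerate}
\item Our reduction separates $W_\infty\le k$ from $W_\infty=k+1$. Can $W_\infty$ be computed up to an additive constant, or up to a constant factor?
\item The constructions use exact switching times. Is it decidable whether a network has a solution without consensus for every sufficiently small perturbation of its phase durations?
\item We have not minimized the number of agents. What is the largest number for which quantized consensus on periodic networks is decidable?
\end{enumerate}

\end{document}
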